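# Optimal cloning and broadcasting of mixed states at every fidelity

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloner turns $n$ copies of an unknown state $\rho\in\mathbb C^{d\times d}$ of rank at most $r$ into $n+k$ registers. Fanizza, Grinko, Scharnhorst and Spilecki, and independently Jeon, Sohn and Oh, showed that the sample complexity is $\Theta(krd/\epsilon)$ when the *entire* output must have fidelity $1-\epsilon$ and $\epsilon$ is below a *small* constant. We remove both restrictions. Suppose that any $\ell$ output registers may be compared with $\rho^{\otimes\ell}$, and let $W$ be the fidelity that Werner's pure state cloner achieves in this test in dimension $rd$. We prove that, for all $n,k,\ell,r$ and $d\ge2$, the optimal fidelity lies between $W$ and $W^c$, where $c>0$ is a universal constant.

The case $\ell=n+k$ contains the earlier theorem and extends it to a strong converse with the correct order of exponent. The case $\ell=1$ shows that broadcasting with small error $\epsilon$ takes $\Theta(\min\{k/\epsilon,\sqrt{krd/\epsilon},rd/\epsilon\})$ copies. This proves the conjecture of Fanizza et al. that the purify–clone–trace cloner is sample-optimal for broadcasting.

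## 1 Introduction

How good can the copies made by a quantum cloner be, and how does the answer change when only some of them are inspected?

For pure states, both extremes have long been understood. Werner [Wer98] found the cloner with the best fidelity on the whole output. Keyl and Werner [KW99] then showed that the same cloner is best when a single register is tested. The single-register task is called *broadcasting*.

For mixed states, there is a natural candidate, introduced in [LTHC26]. It applies the random purification channel of [TWZ25], runs Werner's cloner on the purification, and discards the purifying registers. This is the *purify–clone–trace* (PCT) cloner. Fanizza, Grinko, Scharnhorst and Spilecki [FGSS26] and Jeon, Sohn and Oh [JSO26] proved that it is sample-optimal in one regime: making $k$ extra copies with global fidelity $1-\epsilon$ takes $\Theta(krd/\epsilon)$ inputs, for $\epsilon$ below a small constant.

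That theorem does not say how quickly the fidelity decays when there are fewer inputs. Nor does it rule out a cloner that fails the global test but gets many more individual registers right than PCT does. Optimality of PCT for broadcasting was left as a conjecture in [FGSS26]. We therefore ask:

> *Is the PCT cloner optimal, up to constants, at every fidelity and for every number of tested registers?*

Throughout, $d\ge2$, $1\le r\le d$, $n,k\ge1$, $m=n+k$ and $1\le\ell\le m$. With $\mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, define
$$
F^\star=F^\star(n,m,\ell)=\max_{\mathcal C}\ \min_{\operatorname{rank}\rho\le r}\ \min_{S\subseteq[m],\,|S|=\ell}\mathrm F\big(\mathcal C(\rho^{\otimes n})_S,\ \rho^{\otimes\ell}\big),
$$
where $\mathcal C$ ranges over channels from $n$ to $m$ registers of dimension $d$. Put $D=rd$ and $D[u]=\binom{u+D-1}{u}$. Our benchmark is
$$
W=W(n,m,\ell)=\mathbb E\,\frac{D[n]}{D[n+J]},\qquad J=|S\setminus[n]|,
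$$
where $S$ is a uniformly random $\ell$-subset of $[m]$. This is the $\ell$-register fidelity of Werner's cloner in dimension $D$. Our main result answers the question affirmatively.

**Theorem 1.1 (The PCT cloner is optimal in every regime).** There is a universal constant $c>0$ such that, for all $n,k,\ell,r,d$,
$$
W\le F^\star\le W^{c}.
$$
The PCT cloner achieves fidelity at least $W$ for all $\ell$ simultaneously.

Thus $\ln(1/F^\star)$ is determined up to a constant factor, with no restriction on the five parameters. Here are three explicit consequences.

**Corollary 1.2.**

1. *(All marginals.)* For all parameters,
$$1-F^\star=\Theta\Big(\min\Big\{1,\ \ell\cdot\frac{k}{n+k}\cdot\frac{rd}{n+rd}\Big\}\Big).$$
2. *(Cloning, $\ell=n+k$.)* For every fixed $\epsilon_1<1$, the sample complexity of reaching fidelity $1-\epsilon$ is $\Theta(krd/\epsilon)$ on the whole range $0<\epsilon\le\epsilon_1$. The sample complexity of reaching fidelity $e^{-y}$ is $\Theta(krd/y)$ for all $0<y\le c_1\min\{k,rd\}$, where $c_1>0$ is universal.
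3. *(Broadcasting, $\ell=1$.)* For $\epsilon$ below a universal constant, the sample complexity of reaching fidelity $1-\epsilon$ is
$$\Theta\Big(\min\Big\{\frac k\epsilon,\ \sqrt{\frac{krd}{\epsilon}},\ \frac{rd}{\epsilon}\Big\}\Big).$$

The PCT cloner attains each of these bounds.

Part 2 contains the main theorem of [FGSS26, JSO26], and part 3 proves the broadcasting conjecture.

### 1.1 Technical overview

**Counting errors.** As in [FGSS26, JSO26], the hard inputs are projector states $P/s$ of a suitable rank $s\le r$. Measure $\{P,I-P\}$ on every output register, and let $X$ count the outcomes $I-P$. The earlier proofs bound $\Pr[X=0]$. A test of $\ell$ random registers can miss many errors, so we need to show that $X$ is typically *large*.

**A ladder inequality.** By symmetry, a cloner is a mixture of covariant channels from an irrep $\lambda$ to an irrep $\mu$ of $U(d)$. Our main new tool compares consecutive probabilities $p_x=\Pr[X=x]$ for any such channel:
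$$
(x+1)(s+\mu_1)\,p_{x+1}\ \ge\ \big((d-s)k-dx\big)\,p_x .
$$
It follows from a commutation relation in the environment of the channel. When $\mu_1=O(n/s+d)$, it forces about $ksd/(n+sd)$ errors, which is the desired number.

**Cutting the output diagram.** A cloner is free to produce a diagram $\mu$ with much longer rows. We therefore divide the columns of $\mu$ into three ranges, one of which must account for a third of the $k$ new boxes. The ladder inequality handles the first range. For the second, we cut out rectangles, bound each using the partially-transposed integral bound of [FGSS26], and combine them by Hölder's inequality.

In the third range, counting errors is insufficient. A cloner that puts all the new boxes in one row can have $\Pr[X=0]$ of order $k^{-(d-s)}$ as $k\to\infty$, whereas the global value of $W$ has order $k^{-(D-1)}$. However, rows this long remain visible in the Young diagram of the $\ell$ tested registers, and they are exponentially unlikely under $\rho^{\otimes \ell}$. We add a penalty for them to the test.

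### 1.2 Open problems

**The exponent.** We have not optimized $c$. It cannot exceed $1/2$: for $n=k=1$, $\ell=2$ and $r=d$, appending $I/d$ gives $F^\star\ge1/d$, while $W=2/(d^2+1)$. What is its best value?

**Other families.** The ladder inequality uses little beyond a grading of the Lie algebra. Does it give tight broadcasting bounds for other families of states with a continuous symmetry?

### 1.3 Related work

Fei and Wang [FW26] find exact limits of the global fidelity when $d$ is fixed and $m/n$ tends to a constant greater than one. They treat projector states and compact sets of simple full-rank spectra, and show that PCT is not exactly optimal there. Their results are sharper than ours in that setting. Theorem 1.1 instead covers the worst case over all states, every finite choice of parameters, and every marginal. Exact results on broadcasting mixed qubits appear in [DMP05].

Several ingredients have precedents. Covariant dilations and Casimir operators were used for pure state broadcasting in [KW99]. The commutator step in our ladder inequality is modeled on Caves's bound on amplifier noise [Cav82]. Guţă and Matsumoto [GM06] control the whole photon number distribution of an amplifier by stochastic ordering. The $\ell$-register fidelity of Werner's cloner was computed in [WSX+11].

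## 2 Preliminaries

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and abbreviate
$$
t=\ell/m,\qquad j=tk=\mathbb E J,\qquad N=n+D .
$$
We use data processing for $\mathrm F$ and concavity of $\sqrt{\mathrm F}$ [Wat18]. Discarding registers shows that $F^\star(n,m,\ell)$ is nonincreasing in $m$ and in $\ell$.

We also use Maclaurin's inequality. For $\xi_1,\dots,\xi_m\ge0$ and a uniformly random $u$-subset $A\subseteq[m]$,
$$
\mathbb E\prod_{i\in A}\xi_i\le\Big(\frac1m\sum_{i=1}^m\xi_i\Big)^u. \tag{1}
$$
In particular, if $A$ is fixed and $S$ is a uniformly random $\ell$-subset, exchanging the roles of the two sets gives
$$
\mathbb E\,z^{|S\cap A|}\le(1-t+tz)^{|A|}\qquad(z\ge0). \tag{2}
$$

### 2.1 Werner's cloner and random purification

Let $\Pi_{\rm sym}$ project onto the symmetric subspace of $(\mathbb C^D)^{\otimes m}$, which has dimension $D[m]$. On copies of a pure state $\psi=|\psi\rangle\langle\psi|$, Werner's cloner acts by
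$$
\psi^{\otimes n}\mapsto\frac{D[n]}{D[m]}\,\Pi_{\rm sym}(\psi^{\otimes n}\otimes I^{\otimes k})\Pi_{\rm sym}.
$$
The random purification channel [TWZ25] maps $\rho^{\otimes n}$, for any $\rho$ of rank at most $r$, to a mixture of states $\psi^{\otimes n}$ in which each $|\psi\rangle\in\mathbb C^d\otimes\mathbb C^r$ purifies $\rho$.

We will need the identities
$$
\frac{D[n+x]}{D[n]}=\prod_{i=1}^{x}\Big(1+\frac{D-1}{n+i}\Big)=\prod_{i=1}^{D-1}\Big(1+\frac{x}{n+i}\Big). \tag{3}
$$
The last expression is increasing, convex and submultiplicative in $x\ge0$.

### 2.2 Representation theory

See [Ful97] for background. Schur–Weyl duality gives
$$(\mathbb C^d)^{\otimes u}\cong\bigoplus_\lambda\mathcal P_\lambda\otimes\mathcal Q_\lambda,$$
where $\lambda$ ranges over Young diagrams with $u$ boxes and at most $d$ rows. Here $\mathcal P_\lambda$ is an irrep of $S_u$, of dimension $f^\lambda$, and $\mathcal Q_\lambda$ is an irrep of $U(d)$, of dimension $d_\lambda$. Let $\Pi_\lambda$ project onto the $\lambda$ summand. Measuring $\{\Pi_\lambda\}$ is called *weak Schur sampling*.

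For a rank-$s$ projector $P$, the operator $P^{\otimes u}$ acts on $\mathcal Q_\lambda$ as a projector $P_\lambda$. We denote its rank by $s_\lambda$. This is the dimension of the $U(s)$ irrep $\lambda$, or zero if $\lambda$ has more than $s$ rows. Weak Schur sampling on $(P/s)^{\otimes u}$ returns $\lambda$ with probability $f^\lambda s_\lambda/s^u$ and leaves the state $(I/f^\lambda)\otimes(P_\lambda/s_\lambda)$. We call this distribution $\mathrm{WSS}_u$.

The box in row $i$ and column $b$ has *content* $\mathrm{ct}(\Box)=b-i$, and $\mathrm{ct}(\lambda)$ is the sum of the contents in $\lambda$. If $\lambda$ has at most $s$ rows, the hook-content and Weyl formulas give
$$
\frac{d_\lambda}{s_\lambda}=\prod_{\Box\in\lambda}\frac{d+\mathrm{ct}(\Box)}{s+\mathrm{ct}(\Box)}=\prod_{1\le i\le s<b\le d}\frac{\lambda_i+b-i}{b-i}. \tag{4}
$$

We import the following result, which holds for diagrams of arbitrary sizes.

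**Lemma 2.1 (Partially-transposed integral bound [FGSS26, Section 3.4]).** Let $\lambda,\nu$ have at most $d$ rows, and let $\lambda\cup\nu$ be their union as sets of boxes. For a Haar-random rank-$s$ projector $P$,
$$
\mathbb E\big[P_\lambda^T\otimes P_\nu\big]\preceq\frac{s_{\lambda\cup\nu}}{d_{\lambda\cup\nu}}\,I .
$$

### 2.3 Long rows in a random diagram

Given a positive integer $a$, define the *excess* of $\lambda$ by $\mathrm{ex}(\lambda)=\sum_i\max\{\lambda_i-a,0\}$. For every $h$,
$$
\lambda_1+\dots+\lambda_h\le ha+\mathrm{ex}(\lambda). \tag{5}
$$

**Lemma 2.2.** Let $\beta\ge1$ and $a\ge\max\{s,8e\beta u/s\}$. If $\lambda\sim\mathrm{WSS}_u$, then
$$\Pr[\mathrm{ex}(\lambda)=0]\ge\tfrac12,\qquad \mathbb E\,\beta^{\mathrm{ex}(\lambda)}\le2.$$

*Proof.* We use the usual first-moment argument for increasing subsequences. The distribution $\mathrm{WSS}_u$ is that of the RSK shape of a uniformly random word in $[s]^u$. Suppose $\mathrm{ex}(\lambda)\ge x\ge1$. Then $\lambda_1+\dots+\lambda_h\ge M:=ha+x$ for some $h\ge1$. By Greene's theorem [Gre74], the word has $h$ disjoint weakly increasing subsequences of total length $M$.

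Such a family is specified by its $M$ positions, the assignment of positions to subsequences, and the multiset of (subsequence, letter) pairs. Since $hs\le ha\le M$, the probability that one exists is at most
$$
\binom uM h^M\binom{M+hs-1}{M}s^{-M}\le\Big(\frac{4euh}{Ms}\Big)^M\le\Big(\frac{4eu}{as}\Big)^M\le(2\beta)^{-M}.
$$
Summing over $h\ge1$ gives $\Pr[\mathrm{ex}(\lambda)\ge x]\le(2\beta)^{-x}$. Both claims follow. ∎

## 3 Optimal cloning for every marginal

### 3.1 Achievability via random purification

**Proposition 3.1.** Every $\ell$-register marginal of the PCT cloner's output has fidelity at least $W$ with $\rho^{\otimes\ell}$. Moreover,
$$
W\ge(1+j/n)^{-D}\qquad\text{and}\qquad W\ge1-jD/N. \tag{6}
$$

*Proof.* Fix a purification $\psi$. For $A\subseteq[m]$, let $\psi^A$ act as $\psi$ on each register in $A$ and as the identity elsewhere. Werner's output is permutation invariant, and $\mathbb E_S\,\psi^S$ commutes with $\Pi_{\rm sym}$. Hence each $\ell$-register marginal has fidelity
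$$
\frac{D[n]}{D[m]}\,\mathbb E_S\operatorname{tr}\big(\Pi_{\rm sym}\,\psi^{[n]\cup S}\big)=\frac{D[n]}{D[m]}\,\mathbb E\,\frac{D[m]}{D[n+J]}=W
$$
with $\psi^{\otimes\ell}$. This lower bound survives discarding the purifying registers, by data processing, and averaging over $\psi$, by concavity.

By (3), $D[n]/D[n+J]$ is at least $(1+J/n)^{-D}$ and at least $1-JD/N$. Taking expectations, with Jensen's inequality for the first bound, gives (6). ∎

### 3.2 Converse bounds via projector states

We prove two propositions. The first already implies part 1 of Corollary 1.2, and matches (6) whenever $n\gtrsim D$.

**Proposition 3.2 (The main converse).** There is a universal $c_0>0$ such that, for all parameters,
$$F^\star\le(1+j/N)^{-c_0D}.$$

The second supplies an additional logarithm in the exponent when $n$ is much smaller than $D$.

**Proposition 3.3 (Few inputs).** Let $\gamma\ge100$ be an integer, and suppose $D\ge\gamma^{14}m$.

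1. If $m-\ell\le m/\gamma$, then $F^\star\le(32/\gamma)^{k/4}$.
2. If $m=\gamma n$ and $\ell\le n$, then $F^\star\le(60/\gamma)^\ell$.

The argument has five steps. In the first three, $s$ is any integer with $1\le s\le\min\{r,d/2\}$, $P$ projects onto the first $s$ basis vectors, and $\rho=P/s$.

**Step 1: Reducing to a linear test on irreps.** Average an optimal cloner over unitary conjugations and output permutations. By concavity it remains optimal, so we may assume that it is $U(d)$-covariant and has permutation-invariant output.

Let $\lambda$ have at most $s$ rows. Call a state on $\mathcal Q_\mu$ *$\lambda$-reachable* if it equals $\Phi(P_\lambda/s_\lambda)$ for some covariant channel $\Phi$ from $\mathcal Q_\lambda$ to $\mathcal Q_\mu$. By Schur's lemma, a covariant completely positive map on $\mathcal Q_\lambda$ is a multiple of a channel. Consequently, if we apply a covariant channel to $P_\lambda/s_\lambda$, condition on an outcome $\mu$ of weak Schur sampling, and discard $\mathcal P_\mu$, we obtain a $\lambda$-reachable state.

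The cloner's output is therefore a mixture of states $(I/f^\mu)\otimes\sigma_{\lambda\mu}$. Here $\lambda\sim\mathrm{WSS}_n$, the diagram $\mu$ has $m$ boxes and some distribution depending on $\lambda$, and $\sigma_{\lambda\mu}$ is $\lambda$-reachable.

Let $\tau$ be a state on $\ell$ registers, and let $g$ be a positive function on diagrams with at most $s$ rows. Apply data processing to the measurement with outcomes $\Pi_\nu P^{\otimes\ell}$ and $I-P^{\otimes\ell}$, and then apply Cauchy–Schwarz. This gives
$$
\mathrm F(\tau,\rho^{\otimes\ell})\le\mathbb E_{\nu\sim\mathrm{WSS}_\ell}[g(\nu)]\cdot\sum_\nu\frac{\operatorname{tr}(\tau\,\Pi_\nu P^{\otimes\ell})}{g(\nu)}. \tag{7}
$$

For $\beta\ge1$, define the *score* $V_\beta=V_\beta(\lambda,\mu)$ to be the expectation, in the state $(I/f^\mu)\otimes\sigma_{\lambda\mu}$, of the operator
$$\sum_\nu\beta^{-\mathrm{ex}(\nu)}\,\Pi_\nu P^{\otimes\ell}$$
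applied to a uniformly random $\ell$-subset $S$. By (7) and Lemma 2.2,
$$
F^\star\le\mathbb E_{\lambda,\mu}V_1,\qquad\text{and}\qquad F^\star\le2\,\mathbb E_{\lambda,\mu}V_\beta\quad\text{if }a\ge\max\{s,8e\beta\ell/s\}. \tag{8}
$$

Given a state on $\mathcal Q_\mu$, embed it in $(\mathbb C^d)^{\otimes|\mu|}$ by any equivariant isometry and measure $\{P,I-P\}$ on every register. Let $X$ be the number of outcomes $I-P$, and let $Y=|\mu|-X$. Neither the law of $X$ nor the score depends on the embedding, since both come from permutation-invariant observables. By (2) with $z=0$,
$$
V_\beta\le V_1\le\mathbb E(1-t)^X. \tag{9}
$$

**Step 2: Diagrams of bounded width.** The following is our main technical lemma. Its proof is in Section 3.4.

**Lemma 3.4 (The ladder inequality).** Suppose $\mu_1\le\theta$ and $\kappa=|\mu|-|\lambda|\ge0$. In any $\lambda$-reachable state on $\mathcal Q_\mu$, the probabilities $p_x=\Pr[X=x]$ satisfy
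$$
(x+1)(s+\theta)\,p_{x+1}\ge\big((d-s)\kappa-dx\big)\,p_x\qquad(x\ge0).
$$
Consequently, for $z\in[0,1]$,
$$
\mathbb E\,z^X\le\Big(\frac{s+\theta+dz}{s+\theta+d}\Big)^{\kappa/2}.
$$

We also need a bound that remains useful when $\mu$ has fewer boxes than $\lambda$.

**Lemma 3.5.** Suppose $\mu_1\le\theta$ and $\frac{s+\theta}{d+\theta}\le\omega\le1$. In any $\lambda$-reachable state on $\mathcal Q_\mu$, and for every $u\ge0$,
$$
\mathbb E(1+u)^Y\le\omega^{-|\lambda\cap\mu|}(1+u\omega)^{|\mu|}.
$$

*Proof.* First let $\sigma=\Phi(P_\lambda/s_\lambda)$ be a reachable state on $\mathcal Q_\nu$, with $\nu\subseteq\mu$. By covariance, $\operatorname{tr}(\Phi(P_\lambda)P_\nu)$ is unchanged by averaging over $P$. The Choi matrix of $\Phi$ is positive semidefinite with trace $d_\lambda$. If $\nu$ has at most $s$ rows, Lemma 2.1 and (4) therefore give
$$
\operatorname{tr}(\sigma P_\nu)\le\frac{d_\lambda}{s_\lambda}\cdot\frac{s_{\lambda\cup\nu}}{d_{\lambda\cup\nu}}=\prod_{\Box\in\nu\setminus\lambda}\frac{s+\mathrm{ct}(\Box)}{d+\mathrm{ct}(\Box)}\le\omega^{|\nu|-|\lambda\cap\mu|}.
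$$
If $\nu$ has more rows, the left side is zero.

Now take any subset $A$ of the $|\mu|$ registers. Weak Schur sampling on $A$ returns some $\nu\subseteq\mu$ and leaves a reachable state on $\mathcal Q_\nu$. So all registers of $A$ give outcome $P$ with probability at most $\omega^{|A|-|\lambda\cap\mu|}$. Multiply by $u^{|A|}$ and sum over $A$. ∎

**Step 3: Cutting a general diagram.** We allow three operations on a diagram: cutting between two rows, cutting between two columns, and deleting boxes so that a Young diagram remains. Each piece is translated to the origin.

**Lemma 3.6.** Suppose $\mu^1,\dots,\mu^B$ are obtained from $\mu$ by these operations. A $\lambda$-reachable state on $\mathcal Q_\mu$ has an embedding in which disjoint sets of registers carry $\lambda$-reachable states on $\mathcal Q_{\mu^1},\dots,\mathcal Q_{\mu^B}$. Their error counts satisfy $\sum_bX_b\le X$, with equality if no box was deleted.

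*Proof.* If a cut produces $\mu'$ and $\mu''$, the Littlewood–Richardson rule gives $\mathcal Q_\mu\subseteq\mathcal Q_{\mu'}\otimes\mathcal Q_{\mu''}$. If $\mu'\subseteq\mu$, Pieri's rule gives $\mathcal Q_\mu\subseteq\mathcal Q_{\mu'}\otimes(\mathbb C^d)^{\otimes|\mu\setminus\mu'|}$. Compose these inclusions and embed each piece in its own registers. The marginals are reachable because equivariant isometries and partial traces are covariant channels. ∎

The next lemma turns long rows into a loss in the score.

**Lemma 3.7.** Cut the output diagram $\mu$ below row $h\ge0$. Let $M$ be the number of boxes in the upper piece, and let $Y^-$ count the outcomes $P$ in the lower piece. Then
$$
V_\beta\le\beta^{ha}\Big(1-t+\frac t\beta\Big)^M\qquad\text{and}\qquad V_\beta\le\beta^{ha}\,\mathbb E\Big(\frac{M/\beta+Y^-}{m}\Big)^\ell .
$$

*Proof.* Place the upper piece in the registers $[M]$. Fix $S$ and put $H=|S\cap[M]|$. Let $R$ be the projector onto diagrams with at most $h$ rows on the registers $S\cap[M]$. The state is supported in the range of $R$, and $R$ commutes with the operators $\Pi_\nu$ and $P^{\otimes\ell}$ on $S$.

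By the branching rule for the symmetric group, $R\Pi_\nu\ne0$ implies $\nu_1+\dots+\nu_h\ge H$. By (5), this implies $\mathrm{ex}(\nu)\ge H-ha$. The score for this $S$ is thus at most $\beta^{ha-H}$ times the probability that every register in $S\setminus[M]$ gives outcome $P$.

Bounding that probability by one and applying (2) proves the first claim. For the second, set $\xi_i=1/\beta$ for $i\le M$, and let $\xi_i$ be the indicator of outcome $P$ for $i>M$. Then $V_\beta\le\beta^{ha}\,\mathbb E\prod_{i\in S}\xi_i$. Apply (1) conditionally on the outcomes. ∎

**Step 4: The main converse.**

*Proof of Proposition 3.2.* Take $s=\min\{r,\lfloor d/2\rfloor\}$, so that $s\ge r/3$. First suppose $\ell\le2N$, and set
$$
a=\lceil120N/s\rceil,\qquad\theta=8a,\qquad\eta=\frac{d-s}{d+\theta},\qquad y=\eta j,\qquad B=\lfloor1/t\rfloor .
$$
Lemma 2.2 applies with $\beta=e$ to both $\mathrm{WSS}_n$ and $\mathrm{WSS}_\ell$. We also have
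$$
\frac{D}{6000N}\le\eta\le\frac12,\qquad\eta\theta\ge\frac12,\qquad\frac12\le tB\le1 .
$$

Fix $(\lambda,\mu)$. For $1\le b\le B$, let $h_b$ be the height of column $b\theta$ of $\mu$. Cut $\mu$ into vertical strips of width $\theta$. The $b$-th strip contains a rectangle with $h_b$ rows and $\theta$ columns. Keep these $B$ rectangles, and let $X_b$ be their error counts, as in Lemma 3.6. Lemma 3.5 with $u=1$ and $\omega=1-\eta$, together with (5), gives
$$
\mathbb E\,2^{-X_b}\le(1-\eta)^{-ah_b-\mathrm{ex}(\lambda)}(1-\eta/2)^{\theta h_b}\le\exp\big(\mathrm{ex}(\lambda)-\eta\theta h_b/4\big).
$$
Here we used $(1-\eta)^{-1}\le e^{2\eta}$. Since $1-t\le2^{-t}$ and $tB\le1$, (9) and Hölder's inequality yield
$$
V_1\le\prod_{b=1}^B\big(\mathbb E\,2^{-X_b}\big)^t\le\exp\Big(\mathrm{ex}(\lambda)-\frac{\eta t\theta}{4}\sum_{b=1}^Bh_b\Big). \tag{10}
$$

Let $m_0$ count the boxes of $\mu$ in the first $\theta$ columns, $m_1$ those in the next $B\theta$ columns, and $m_2$ the rest. Since $(m_0-n)+m_1+m_2=k$, at least one of the following holds.

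* **Case A: $m_0-n\ge k/3$.** Delete all boxes beyond column $\theta$. Since $d/(s+\theta+d)\ge\eta$, (9) and Lemmas 3.4 and 3.6 give $V_1\le(1-\eta t)^{k/6}\le e^{-y/6}$.

* **Case B: $m_1\ge k/3$.** Column heights are nonincreasing, so $m_1\le\theta\sum_bh_b$. Then (10) gives $V_1\le e^{\mathrm{ex}(\lambda)-y/12}$.

* **Case C: $m_2\ge k/3$.** Let $h$ be the number of rows longer than $(B+1)\theta$, and let $M$ be their total length. Then $M\ge k/3$ and $M\ge h\theta/t$, so $ha\le tM/8$. Lemma 3.7 gives
$$V_e\le e^{tM/8-(1-1/e)tM}\le e^{-tM/2}\le e^{-y/6}.$$

In every case $V_e\le e^{\mathrm{ex}(\lambda)-y/12}$. By (8) and Lemma 2.2,
$$
F^\star\le4e^{-y/12}. \tag{11}
$$

For small $y$ we must remove the prefactor. Consider the event $\mathrm{ex}(\lambda)=0$, which has probability at least $1/2$. On this event, Cases A and B give $V_1\le e^{-y/12}$. In Case C every $h_b$ is at least one, so (10) gives $V_1\le e^{-1/16}$. The first bound in (8) now yields
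$$
F^\star\le\tfrac12+\tfrac12e^{-\min\{y,1\}/16}. \tag{12}
$$
Use (12) for $y\le48$ and (11) for $y>48$. In both ranges,
$$\ln(1/F^\star)\gtrsim y\gtrsim Dj/N\ge D\ln(1+j/N).$$

It remains to treat $\ell>2N$. Here a dimension count suffices; compare the converse for projector states in [FW26]. By discarding registers, assume $m=\ell$. A covariant channel maps $I$ to $(d_\lambda/d_\mu)I$, and $P_\lambda\preceq I$. Hence
$$\operatorname{tr}(\sigma_{\lambda\mu}P_\mu)\le\frac{d_\lambda}{s_\lambda}\cdot\frac{s_\mu}{d_\mu}.$$
Taking $g(\nu)=s_\nu/d_\nu$ in (7) gives
$$
F^\star\le\mathbb E_{\lambda\sim\mathrm{WSS}_n}\Big[\frac{d_\lambda}{s_\lambda}\Big]\cdot\mathbb E_{\nu\sim\mathrm{WSS}_\ell}\Big[\frac{s_\nu}{d_\nu}\Big].
$$

Put $T=s(d-s)\ge D/6$ and $Z=\prod_{1\le i\le s<b\le d}(b-i)$. By (4) and the AM–GM inequality,
$$d_\lambda/s_\lambda\le(n/s+d)^T/Z\le(N/s)^T/Z.$$
For the second expectation, form $\nu^+$ by adding $d-s$ boxes to each of the first $s$ rows of $\nu$. Then $s_{\nu^+}=s_\nu$. Frobenius's formula for $f^\nu$, combined with (4), gives
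$$
\frac{f^{\nu^+}}{(\ell+T)!}=\frac{f^\nu}{\ell!}\prod_{i=1}^s\frac{(\nu_i+s-i)!}{(\nu_i+d-i)!}=\frac{f^\nu}{\ell!}\cdot\frac{s_\nu}{Zd_\nu}.
$$
Since $\sum_\nu f^{\nu^+}s_{\nu^+}\le s^{\ell+T}$, it follows that
$$
\mathbb E\,\frac{s_\nu}{d_\nu}=\frac{Z\,\ell!}{s^\ell(\ell+T)!}\sum_\nu f^{\nu^+}s_{\nu^+}\le Z\Big(\frac s\ell\Big)^T.
$$
Thus $F^\star\le(N/\ell)^T$. Finally, $1+j/N\le(\ell/N)^2$, so $F^\star\le(1+j/N)^{-D/12}$. ∎

**Step 5: Few inputs.** Here we use projectors of smaller rank.

*Proof of Proposition 3.3.* Set
$$
s=\min\{r,\lfloor\sqrt m\rfloor\},\qquad a=\lceil22\gamma^2m/s\rceil,\qquad\theta=\gamma^2a .
$$
Then $s\le d/2$, $s\le m/s$, and $m/(sd)\le2\sqrt{m/D}\le2\gamma^{-7}$. Therefore
$$
\frac{s+\theta}{d}\le\frac{24\gamma^4m}{sd}\le\gamma^{-2}. \tag{13}
$$
Lemma 2.2 applies with $\beta=\gamma^2$ for every $u\le m$. In particular, $\mathbb E\,\gamma^{2\,\mathrm{ex}(\lambda)}\le2$ and $F^\star\le2\,\mathbb EV_\gamma$.

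*Part 1.* Here $1-t\le1/\gamma$. Suppose the first $\theta$ columns of $\mu$ contain at least $n+k/2$ boxes. Delete the others and apply (9), Lemma 3.4 and (13) to get $V_\gamma\le(2/\gamma)^{k/4}$.

Otherwise, the $h$ rows longer than $\theta$ have total length $M>k/2$, and $ha\le M/\gamma^2$. Lemma 3.7 gives
$$V_\gamma\le\big(\gamma^{1/\gamma^2}\cdot2/\gamma\big)^M\le(4/\gamma)^{k/2}\le(2/\gamma)^{k/4}.$$
Hence $F^\star\le2(2/\gamma)^{k/4}\le(32/\gamma)^{k/4}$.

*Part 2.* Let $B=\lceil n/\ell\rceil\le2n/\ell$, and cut $\mu$ below the $h$ rows longer than $B\theta$. Then $ha\le ma/(B\theta)\le\ell/\gamma$, so $\gamma^{ha}\le2^\ell$.

Cut the lower piece into consecutive strips $\mu^1,\dots,\mu^B$ of $\theta$ columns each, allowing empty columns. For $b\ge2$, the strip $\mu^b$ has at most $|\mu^{b-1}|/\theta$ rows. Using $|\lambda\cap\mu^1|\le n$ and (5), we obtain
$$
\sum_{b=1}^B|\lambda\cap\mu^b|\le n+\frac{ma}\theta+B\,\mathrm{ex}(\lambda)\le2n+B\,\mathrm{ex}(\lambda).
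$$
By (13), Lemma 3.5 applies to each strip with $\omega=\gamma^{-2}$ and $u=\gamma-1$. It gives $\mathbb E\,\gamma^{Y_b}\le\gamma^{2|\lambda\cap\mu^b|}e^{|\mu^b|/\gamma}$. Since $Y^-=\sum_bY_b$, Hölder's inequality yields
$$
\mathbb E\,\gamma^{Y^-/B}\le\gamma^{4n/B+2\,\mathrm{ex}(\lambda)}e^{n/B}\le\gamma^{5\ell+2\,\mathrm{ex}(\lambda)}.
$$
If $Y^->12n$, then $Y^-/B>6\ell$. By Markov's inequality, this has probability at most $\gamma^{2\,\mathrm{ex}(\lambda)-\ell}$.

The ratio $(M/\gamma+Y^-)/m$ in Lemma 3.7 is always at most one, and it is at most $13/\gamma$ when $Y^-\le12n$. Thus
$$V_\gamma\le(26/\gamma)^\ell+(2/\gamma)^\ell\gamma^{2\,\mathrm{ex}(\lambda)}.$$
Averaging gives $F^\star\le2(26/\gamma)^\ell+4(2/\gamma)^\ell\le(60/\gamma)^\ell$. ∎

### 3.3 Optimality in every regime

We now compare the converse bounds with $W$.

**Theorem 1.1 (restated).** There is a universal $c>0$ such that $W\le F^\star\le W^c$ for all parameters. The PCT cloner achieves fidelity at least $W$ for all $\ell$ simultaneously.

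*Proof.* Achievability is Proposition 3.1. Put $G=\ln(1/F^\star)$ and $w=\ln(1/W)$. We must show that $w\lesssim G$.

Fix a sufficiently large universal constant $\Gamma_0$. For $\Gamma\ge\Gamma_0$, Proposition 3.3 with $\gamma=\lfloor\Gamma^{1/15}\rfloor$ gives
$$
m\le D/\Gamma\ \text{ and }\ m-\ell\le m/\Gamma\quad\Longrightarrow\quad G\gtrsim k\ln\Gamma, \tag{14}
$$
$$
\ell\le n\le\min\{m,D\}/\Gamma\quad\Longrightarrow\quad G\gtrsim\ell\ln\Gamma. \tag{15}
$$
For (15), first discard all but $\gamma n$ outputs.

If $n\ge D/(2\Gamma_0)$, then (6) and Proposition 3.2 give
$$w\le D\ln(1+j/n)\lesssim D\ln(1+j/N)\lesssim G.$$
So assume $n<D/(2\Gamma_0)$, which implies $N\le2D$. There are three cases.

*Case 1: $\ell=m$.* Here $j=k$ and $1/W=D[m]/D[n]$. If $m\le D/\Gamma_0$, then (3) gives
$$1/W\le(2D)^k\,n!/m!\le(2eD/m)^k,$$
and we apply (14) with $\Gamma=D/m$. Otherwise $k\ge D/(2\Gamma_0)$. Then (3) and Proposition 3.2 give
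$$
w\le\ln D[k]\le D\ln\big(e(1+k/D)\big)\lesssim D\ln(1+k/N)\lesssim G .
$$

*Case 2: $\ell\le n$.* Since $j\le N\le 2D$, Proposition 3.2 gives $G\gtrsim j$. Put $u=\min\{k,\ell\}$ and $v=m-\max\{k,\ell\}$. Then $u\le v$, $J\le u$ and $j=u(m-v)/m$. We have two lower bounds on $W$:
$$
W\ge\Pr[J=0]=\binom vu\Big/\binom mu\ge\Big(\frac v{em}\Big)^u,\qquad W\ge\frac{D[n]}{D[n+u]}\ge\Big(\frac n{2D}\Big)^u .
$$
Hence $w\le u\ln(4\Gamma)$, where $\Gamma=\min\{m/v,\ D/(2n)\}$.

Suppose $\Gamma\ge\Gamma_0$. If $\ell\le k$, then $u=\ell$ and $v=n$, so (15) applies. If $k<\ell$, then $u=k$, $v=m-\ell$ and $m\le2n$, so (14) applies. Either way $w\lesssim G$.

Suppose instead that $\Gamma<\Gamma_0$, so that $w\lesssim u$. If $v\le3m/4$, then $u\le4j\lesssim G$. If $v>3m/4$, then $u\le m-v<m/4$, and
$$
W\ge\Pr[J=0]=\prod_{i=0}^{u-1}\Big(1-\frac{m-v}{m-i}\Big)\ge\Big(1-\frac{4(m-v)}{3m}\Big)^u\ge e^{-2j}.
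$$
Again $w\lesssim G$.

*Case 3: $n<\ell<m$.* A random $\ell$-subset consists of a random $n$-subset and $\ell-n$ further elements. These elements increase $J$ by at most $\ell-n$. Submultiplicativity in (3) therefore gives
$$
W(n,m,\ell)\ge W(n,m,n)\,W(n,\ell,\ell).
$$
On the other hand, $F^\star(n,m,\ell)\le\min\{F^\star(n,m,n),F^\star(n,\ell,\ell)\}$. Cases 1 and 2 now give $w\lesssim G$. ∎

*Proof of Corollary 1.2.* For part 1, combine (6), Proposition 3.2 and Bernoulli's inequality:
$$1-jD/N\le F^\star\le(1+jD/N)^{-c_0}.$$

For part 2, (6) gives $W\ge e^{-kD/n}$, which proves both upper bounds on $n$. Convexity in (3) gives
$$\frac1W\ge1+\frac{k(D-1)}{n+1}\ge1+\frac{kD}{4n}.$$
By Theorem 1.1, fidelity $1-\epsilon$ thus requires $kD/(4n)\le(1-\epsilon)^{-1/c}-1=O_{\epsilon_1}(\epsilon)$. The first product in (3) also gives $\ln(1/W)\ge kD/(2(n+k+D))$. So fidelity $e^{-y}$ requires $n\ge ckD/(2y)-k-D$. This is at least $ckD/(4y)$ when $y\le(c/8)\min\{k,D\}$.

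For part 3, (6) bounds the error of PCT by $kD/((n+k)(n+D))$. This is at most $\epsilon$ as soon as $n$ reaches any of the three listed quantities. Conversely, by part 1, error at most $\epsilon$ requires
$$n^2+nk+nD+kD\gtrsim kD/\epsilon.$$
For small $\epsilon$, one of the first three terms must then be $\Omega(kD/\epsilon)$. ∎

### 3.4 The ladder inequality

It remains to prove Lemma 3.4.

*Proof of Lemma 3.4.* Let $\Phi$ be a covariant channel from $\mathcal Q_\lambda$ to $\mathcal Q_\mu$, with minimal Stinespring isometry $K:\mathcal Q_\lambda\to\mathcal Q_\mu\otimes\mathcal E$. By uniqueness of the minimal dilation, $\mathcal E$ carries a unitary representation of $U(d)$ for which $K$ is equivariant (see [KW99]). This representation need not be polynomial.

Let $O_{pq}$ and $E_{pq}$ denote the Lie algebra actions of the matrix unit $|p\rangle\langle q|$ on $\mathcal Q_\mu$ and $\mathcal E$, respectively. They satisfy
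$$E_{pq}^\dagger=E_{qp},\qquad[E_{pq},E_{qp}]=E_{pp}-E_{qq},$$
and likewise for $O$. Below, $i$ ranges over $1,\dots,s$ and $b$ ranges over $s+1,\dots,d$. The error count is the observable $X=\sum_bO_{bb}$, and $\sum_iO_{ii}=|\mu|-X$.

**A recursion between levels.** The inequality between $p_x$ and $p_{x+1}$ is linear in the input state. It therefore suffices to consider a unit vector $v$ in the range of $P_\lambda$. The Lie algebra elements $|i\rangle\langle b|$ and $|b\rangle\langle b|$ annihilate $v$, and $\sum_i|i\rangle\langle i|$ multiplies it by $|\lambda|$. By equivariance, $\Psi=Kv$ satisfies
$$
(O_{ib}+E_{ib})\Psi=0,\qquad\sum_b(O_{bb}+E_{bb})\Psi=0,\qquad\sum_i(O_{ii}+E_{ii})\Psi=|\lambda|\Psi .
$$
Write $\Psi=\sum_x\Psi_x$ with $X\Psi_x=x\Psi_x$, so that $p_x=\|\Psi_x\|^2$. The operator $O_{ib}$ lowers $X$ by one, while every $E_{pq}$ commutes with $X$. Projecting the three equations onto $X=x$ gives
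$$
O_{ib}\Psi_{x+1}=-E_{ib}\Psi_x,\qquad\sum_bE_{bb}\Psi_x=-x\Psi_x,\qquad\sum_iE_{ii}\Psi_x=(x-\kappa)\Psi_x. \tag{16}
$$

**The environment side.** We have $E_{ib}^\dagger E_{ib}=E_{ib}E_{ib}^\dagger+E_{bb}-E_{ii}\succeq E_{bb}-E_{ii}$. Summing over $i$ and $b$ and using (16),
$$
\sum_{i,b}\|E_{ib}\Psi_x\|^2\ge\big(-sx+(d-s)(\kappa-x)\big)p_x=\big((d-s)\kappa-dx\big)p_x. \tag{17}
$$

**The output side.** Let $A=\sum_{i,b}O_{ib}^\dagger O_{ib}$. We claim that
$$
A\preceq(s+\theta)X. \tag{18}
$$
Decompose $\mathcal Q_\mu$ into irreps of $U(s)\times U(d-s)$. Consider a component labeled by diagrams $(\alpha,\zeta)$. On it, $X$ equals $x=|\zeta|$, and $|\alpha|=|\mu|-x$.

The Casimir operator $\sum_{p,q}O_{pq}O_{qp}$ equals $d|\mu|+2\,\mathrm{ct}(\mu)$. On our component, its two diagonal blocks contribute
$$s(|\mu|-x)+2\,\mathrm{ct}(\alpha)\qquad\text{and}\qquad(d-s)x+2\,\mathrm{ct}(\zeta).$$
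Its off-diagonal blocks contribute
$$
\sum_{i,b}(O_{bi}O_{ib}+O_{ib}O_{bi})=2A+(d-s)(|\mu|-x)-sx .
$$
Solving for $A$ shows that it acts on the component as the scalar
$$sx+\mathrm{ct}(\mu)-\mathrm{ct}(\alpha)-\mathrm{ct}(\zeta).$$

The component occurs only if the Littlewood–Richardson coefficient $c^\mu_{\alpha\zeta}$ is nonzero. This forces $\alpha\subseteq\mu$, and it forces $\mu$ to be dominated by the row-wise sum $\alpha+\zeta$. The content sum is increasing in the dominance order, so
$$
\mathrm{ct}(\mu)\le\mathrm{ct}(\alpha+\zeta)=\mathrm{ct}(\alpha)+\mathrm{ct}(\zeta)+\sum_p\alpha_p\zeta_p\le\mathrm{ct}(\alpha)+\mathrm{ct}(\zeta)+\theta x .
$$
This proves (18).

**Combining the two sides.** By (16), (17) and (18),
$$
(x+1)(s+\theta)\,p_{x+1}\ge\sum_{i,b}\|O_{ib}\Psi_{x+1}\|^2=\sum_{i,b}\|E_{ib}\Psi_x\|^2\ge\big((d-s)\kappa-dx\big)p_x .
$$
This is the first claim. For the second, let $\varphi(z)=\sum_xp_xz^x$. Multiplying by $z^x$, summing over $x$, and using $s\le d/2$ gives
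$$
(s+\theta+dz)\,\varphi'(z)\ge(d-s)\kappa\,\varphi(z)\ge\frac{d\kappa}2\,\varphi(z).
$$
Hence $\varphi(z)(s+\theta+dz)^{-\kappa/2}$ is nondecreasing on $[0,1]$. Comparing with its value at $z=1$, where $\varphi(1)=1$, proves the lemma. ∎
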